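# Deterministic Newton-type methods for the split feasibility problem: complexity and distance from an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many Newton systems are needed to find $x$ with $Ax+b\in Q$, where $Q$ is a given closed convex set with nonempty interior and no lines. A method is deterministic and accesses $A$ through matrix–vector products and linear systems with matrices $A^THA+\mu I$ of its own choice. Only these operations are counted. We show that, for every such $Q$, the answer is governed by one number $\rho$. Up to a constant factor, $\rho$ is the largest Banach–Mazur distance from a ball of a polar body of $Q$. A Newton projection method that uses no barrier function solves every strictly feasible instance with condition number $R$ in $O(\rho\log(2\rho R))$ operations. Conversely, when $R\ge 8\rho$, every method needs at least $c\sqrt\rho-3$ operations in the worst case, where $c>0$ is an absolute constant. Examples show that neither exponent of $\rho$ can be improved.

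**Keywords** Split feasibility problem · Newton projection method · Oracle complexity · Banach–Mazur distance · Self-concordant barrier

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05 · 52A21

## 1 Introduction

Given closed convex sets $C\subseteq\mathbb R^n$ and $Q\subseteq \mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with
$$Ax\in Q .$$

The basic method for the SFP is Byrne's CQ algorithm [2], a gradient projection method. Qu, Wang and Xiu [3] replaced its gradient step by a Newton step with the matrix
$$A^T(I-V_k)A+\mu_kI, \tag{1.1}$$
where $V_k$ may be any positive semidefinite matrix of norm at most one. They proved global convergence. When $V_k$ is a generalized Jacobian of the projection onto $Q$, they also obtained superlinear convergence to a regular solution under local assumptions on that projection. Recent local results for related degenerate problems can be found in [4, 5].

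A local result does not say how many systems must be solved before the fast phase begins. The freedom in (1.1) suggests a global question. If the matrices and right-hand sides are chosen in the best possible way, how many Newton systems does a given set $Q$ require, and which property of $Q$ decides this number?

The general upper bound comes from interior-point methods. A self-concordant barrier with parameter $\vartheta$ gives $O(\sqrt\vartheta)$ systems per digit of accuracy [6], and every proper cone has a barrier whose parameter is at most its dimension [7]. Fewer systems suffice for some particular sets, such as boxes at low accuracy [8] and $\ell_p$ balls [9, 10].

The lower bounds that we know concern narrower classes of methods or other oracles. Some apply to methods that follow a central path [11, 12]. Others allow only matrix–vector products [13–15], or hide the nonlinear map instead of the matrix [16]. They do not bound from below the number of freely chosen Newton systems for a given general convex set.

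This paper answers the question up to a polynomial. Let $Q$ have nonempty interior and contain no line. We define an affine invariant $\rho=\rho(Q)$ that is within a factor of two of
$$\sup_{q\in\operatorname{int}Q} d\big((Q-q)^\circ\big),$$
where $d$ is the Banach–Mazur distance from a ball. Let $N(Q,R)$ be the least worst-case number of Newton systems and matrix–vector products with which a deterministic method finds $x\in\mathbb R^n$ with $Ax+b\in Q$, on strictly feasible instances with condition number $R$. We prove that
$$c_1\sqrt\rho-3\ \le\ N(Q,R)\ \le\ c_2\,\rho\log(2\rho R)\qquad (R\ge 8\rho), \tag{1.2}$$
with absolute constants $c_1,c_2>0$. Thus a family of sets admits a bound $N(Q,R)=O(\log 2R)$ that is uniform over the family if and only if $\rho$ is bounded on it. Both exponents in (1.2) are sharp. It also follows that interior-point methods are optimal in this model, up to the logarithm, on every set with $\vartheta=O(\rho)$.

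The upper bound shows that good ellipsoids at individual points suffice for linear convergence. They need not be Hessians of a common barrier, or even vary continuously. The reason is that the primal–dual pairs carrying mutually polar inscribed ellipsoids form a convex set. The algorithm borrows the matrix geometric mean, familiar from the Nesterov–Todd scaling [17], the shrinking residuals of the homogeneous self-dual method [18], and the alternation of projections and rescalings in [19, 20].

The lower bound uses a resisting oracle in the tradition of [13]. It is built from the contact points of an optimal ellipsoid, as in John's theorem [21], and uses volumetric spanners [22] to keep its earlier answers valid.

Section 2 defines the class of methods and the invariant. Section 3 gives the algorithm and its convergence, and Sect. 4 proves the lower bound. Section 5 contains examples, and Sect. 6 concludes.

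## 2 An invariant of the set $Q$ and its properties

Throughout, $Q\subset\mathbb R^m$ is closed and convex, has nonempty interior and contains no line. Put $p=m+1$ and
$$K=\operatorname{cl}\{\tau(y,1): y\in Q,\ \tau\ge0\}\subset\mathbb R^p .$$
This cone is pointed and has nonempty interior. We write $K^*$ for its dual cone, and $u\preceq u'$ when $u'-u\in K$.

An *instance* consists of $q\in\operatorname{int}Q$, $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times n}$. The task is to find $x\in\mathbb R^n$ with $Ax+b\in Q$. A constraint $x\in C$ is treated in Remark 3.6. The instance has *condition number* $R$ if some $y^*=Ax^*+b$ and some $\sigma>0$ satisfy
$$(q,1)\preceq \sigma\,(y^*,1)\preceq R\,(q,1). \tag{2.1}$$
In other words, $y^*$ is within Hilbert distance $\log R$ of $q$.

A *method* knows $Q,q,b,n$ and learns about $A$ through *calls*. One call returns one of the vectors
$$Aw,\qquad A^Tw,\qquad (A^THA+\mu I)^\dagger w .$$
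The method chooses $w$, the symmetric positive semidefinite matrix $H$ and the number $\mu\geq0$, subject to $H+\mu I$ being positive definite. Its choices and its output may be arbitrary deterministic functions of the earlier answers. For $C=\mathbb R^n$, the algorithms of [3] with symmetric $V_k$ and exactly solved subproblems are of this type.

We let $N(Q,R)$ be the least number of calls within which some method solves all instances with condition number $R$.

For a positive definite $H$, write $\|w\|_H=\langle w,Hw\rangle^{1/2}$, and let $B_H$ be the unit ball of this norm.

**Definition 2.1** A pair $(u,v)\in\mathbb R^p\times\mathbb R^p$ is *matched* by a positive definite matrix $H$ if $u+B_H\subseteq K$ and $v+B_{H^{-1}}\subseteq K^*$. Equivalently,
$$\|h\|_{H^{-1}}\le\langle u,h\rangle\quad(h\in K^*),\qquad \|\xi\|_H\le\langle \xi,v\rangle\quad(\xi\in K). \tag{2.2}$$
Let $\Omega$ be the set of pairs matched by some $H$. Define
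$$\rho_q=\inf\{\langle (q,1),v\rangle : ((q,1),v)\in\Omega\},\qquad \rho=\rho(Q)=\sup_{q\in\operatorname{int}Q}\rho_q .$$

The number $\rho$ is invariant under affine isomorphisms of $Q$. By (2.2), $\langle u,v\rangle\le\langle u,v\rangle^2$ on $\Omega$, so $\rho\ge1$.

**Proposition 2.2** *The set $\Omega$ is convex. If $(u,v)\in\Omega$, then $(tu+\xi,\ t^{-1}v+h)\in\Omega$ for all $t>0$, $\xi\in K$ and $h\in K^*$.*

*Proof* For the second statement, replace $H$ by $t^{-2}H$.

For the first, let $H_i$ match $(u_i,v_i)$ for $i=0,1$. Write $H_0=Z^TZ$ and $H_1=Z^T\Lambda Z$ with $\Lambda$ diagonal, and put $H_\theta=Z^T\Lambda^\theta Z$ for $0<\theta<1$. For $\xi\in K$, Hölder's inequality and the arithmetic–geometric mean inequality give
$$\|\xi\|_{H_\theta}\le\|\xi\|_{H_0}^{1-\theta}\|\xi\|_{H_1}^{\theta}\le\langle\xi,(1-\theta)v_0+\theta v_1\rangle .$$
Since $H_\theta^{-1}=Z^{-1}\Lambda^{-\theta}Z^{-T}$, the same argument gives the other inequality in (2.2). □

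For a convex body $X$, let $d(X)$ be the least $d$ such that $c+E\subseteq X\subseteq c+dE$ for some point $c$ and some centered ellipsoid $E$.

**Proposition 2.3** *Let $q\in\operatorname{int}Q$ and $d_q=d((Q-q)^\circ)$.*

(i) *Suppose that, in suitable linear coordinates $(s,\omega)\in\mathbb R\times\mathbb R^m$, the point $(q,1)$ lies on the $s$-axis and $\{\|\omega\|\le s\}\subseteq K\subseteq\{\|\omega\|\le ds\}$. Then $\rho_q\le 1+d$.*

(ii) *We have $d_q/2\le\rho_q\le d_q+1$. In particular, $\rho\le m+1$.*

*Proof* (i) Take $\|(s,\omega)\|_H^2=(1+d)(s^2+\|\omega\|^2/d)$. On $B_H$ we have $|s|+\|\omega\|\le1$, and on $K$ we have $\|(s,\omega)\|_H\le(1+d)s$. Hence $H$ matches $u=(1,0)$ and $v=(1+d,0)$.

(ii) Put $e=(q,1)$. The base $X=\{h\in K^*:\langle e,h\rangle=1\}$ is affinely isomorphic to $(Q-q)^\circ$. Apply the construction in (i) to $K^*$, with $s=\langle e,h\rangle$ and the axis through the center $c$ of an optimal ellipsoid for $X$. After scaling, this gives $(e,(1+d_q)c)\in\Omega$.

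Conversely, let $H$ match $(e,v)$, and put $g=\langle e,v\rangle$ and $E=B_{H^{-1}}\cap e^\perp$. Since $X\subseteq B_{H^{-1}}$, we have $(v+E)/g\subseteq X\subseteq v/g+2E$. Thus $d_q\le2g$. Finally, $d_q\le m$ by John's theorem [21]. □

Part (ii) of the next proposition adapts the lower bound for barrier parameters in [6].

**Proposition 2.4** *The following statements hold.*

(i) *If $K$ has a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$, then $\rho\le\vartheta$.*

(ii) *If $\xi_1,\dots,\xi_k\in K$ and $h_1,\dots,h_k\in K^*$ satisfy $\langle\xi_j,h_j\rangle>0$ for all $j$ and $\langle\xi_i,h_j\rangle=0$ for $i<j$, then $\rho\ge k$.*

(iii) *$\rho(Q_1\times Q_2)\le\rho(Q_1)+\rho(Q_2)$.*

*Proof* (i) Let $F$ be the barrier and $H=\nabla^2F(u)$. The following facts are standard [6, Sect. 2.3]: $-\nabla F(u)=Hu$, $\|u\|_H^2=\vartheta$, $u+B_H\subseteq K$, and $\|\xi\|_H\le\langle\xi,Hu\rangle$ for $\xi\in K$. So $H$ matches $(u,Hu)$.

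(ii) Fix $e\in\operatorname{int}K$ and put $u=\sum_i\epsilon^i\xi_i+\epsilon^{k+1}e$. Then $\langle u,h_j\rangle=\epsilon^j(\langle\xi_j,h_j\rangle+O(\epsilon))$. If $(u,v)\in\Omega$, then (2.2) gives $\langle\xi_j,h_j\rangle\le\langle\xi_j,v\rangle\langle u,h_j\rangle$. Hence $\langle u,v\rangle\ge\sum_j\epsilon^j\langle\xi_j,v\rangle\ge k-O(\epsilon)$.

(iii) The matrix $H_1\oplus H_2$ matches the product of two matched pairs in $K_1\times K_2$. The cone of $Q_1\times Q_2$ is the section $\{\tau_1=\tau_2\}$ of this product. Restricting the norm and the functional $v$ to that subspace preserves matching. □

## 3 Algorithm and its global convergence

Let
$$L=\{(Ax+\tau b,\tau):x\in\mathbb R^n,\ \tau\in\mathbb R\}.$$
A point $\tau(y,1)\in L\cap\operatorname{int}K$ yields the solution $x=(A^TA)^\dagger A^T(y-b)$ with two calls.

Let $H$ be positive definite on $\mathbb R^p$, with leading $m\times m$ block $H_{11}$. The $H$-projection of $c$ onto $\operatorname{range}A\times\{0\}$ is $(Ax,0)$, where $x=(A^TH_{11}A)^\dagger A^T(Hc)_{1:m}$. This takes three calls. Doing the same for $(b,1)$, we obtain the $H$-projection $\Pi c$ onto $L$ with six calls in total. The $H^{-1}$-projection of $c$ onto $L^\perp$ is $c-H\Pi H^{-1}c$, and has the same cost.

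Fix a number $\varrho>\rho$. The first lemma takes the place of the existence of a central path.

**Lemma 3.1** *For all $u^\circ\in\operatorname{int}K$ and $v^\circ\in\operatorname{int}K^*$, there is $(u,v)\in\Omega$ with $u\in u^\circ+L$, $v\in v^\circ+L^\perp$ and $\langle u,v\rangle<\varrho$.*

*Proof* On $(u^\circ+L)\times(v^\circ+L^\perp)$ we have
$$\langle u,v\rangle=\langle u,v^\circ\rangle+\langle u^\circ,v\rangle-\langle u^\circ,v^\circ\rangle .$$
This affine function is not constant, since otherwise $u^\circ\in L$, $v^\circ\in L^\perp$ and $\langle u^\circ,v^\circ\rangle=0$. So the points where it is less than $\varrho$ form a nonempty half-space $\mathcal A$ of this affine set.

Suppose that $\mathcal A\cap\Omega=\emptyset$. Then there is a nonzero functional $\psi(u,v)=\langle u,\hat v\rangle+\langle\hat u,v\rangle$ with $\sup_{\mathcal A}\psi\le\inf_\Omega\psi$. By Proposition 2.2, $\hat u\in K$ and $\hat v\in K^*$. Since $\psi$ is bounded above on $\mathcal A$, there is $\sigma\ge0$ with $\hat u-\sigma u^\circ\in L$ and $\hat v-\sigma v^\circ\in L^\perp$. Put $\kappa=\psi(u^\circ,v^\circ)-\sigma\langle u^\circ,v^\circ\rangle$. Then
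$$\sup_{\mathcal A}\psi=\kappa+\sigma\varrho,\qquad \langle\hat u,\hat v\rangle=\sigma\kappa ,$$
where the second identity expresses the orthogonality of $\hat u-\sigma u^\circ$ and $\hat v-\sigma v^\circ$.

For $\epsilon>0$, take $u=\hat u+\epsilon u^\circ$ and $v$ with $(u,v)\in\Omega$ and $\langle u,v\rangle\le\rho+\epsilon$. Evaluate $\psi$ at $(tu,v/t)$ and let $\epsilon\to0$. This gives
$$\inf_\Omega\psi\le t\sigma\kappa+\rho/t\qquad(t>0).$$
If $\sigma>0$, the choice $t=1/\sigma$ gives $\varrho\le\rho$. If $\sigma=0$, letting $t\to\infty$ gives $\kappa\le0$, although $\kappa=\psi(u^\circ,v^\circ)>0$. Both cases are contradictory. □

**Algorithm 3.2**

Step 0. Put $u_0=(q,1)$. Choose $v_0$ with $(u_0,v_0)\in\Omega$ and $\langle u_0,v_0\rangle\le\varrho$. Set $k:=0$.

Step 1. If $u_k-2^{-k}u_0\in\operatorname{int}K$, recover $x$ from this point and stop.

Step 2. Choose $H_k$ matching $(u_k,v_k)$, and give $\mathbb R^p\times\mathbb R^p$ the norm $(\|u\|_{H_k}^2+\|v\|_{H_k^{-1}}^2)^{1/2}$. Put $g_k=\langle u_k,v_k\rangle$ and $\lambda_k(u,v)=\langle u,v_k\rangle+\langle u_k,v\rangle$, and let
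$$\mathcal A_k=\tfrac12(u_k,v_k)+L\times L^\perp,\qquad \mathcal T_k=\{z\in\Omega:\lambda_k(z)\le8\varrho+g_k/2\}.$$
Let $\mathcal S_k$ be the closure of the set of centers of balls of radius $1/4$ contained in $\mathcal T_k$.

Step 3. Start from $z^0=\tilde z^1=\frac12(u_k,v_k)$ and $\theta_1=1$. For $j=1,\dots,J=\lceil56\varrho\rceil$, compute
$$z^j=P_{\mathcal A_k}P_{\mathcal S_k}\tilde z^j,\qquad \theta_{j+1}=\frac{1+\sqrt{1+4\theta_j^2}}2,\qquad \tilde z^{j+1}=z^j+\frac{\theta_j-1}{\theta_{j+1}}(z^j-z^{j-1}),$$
with projections in the norm of Step 2. Set $(u_{k+1},v_{k+1})=z^J$ and $k:=k+1$, and go to Step 1.

Step 3 is an accelerated CQ iteration. Projecting onto $\mathcal S_k$ needs no call, and projecting onto $\mathcal A_k$ needs twelve.

**Lemma 3.3** *The algorithm is well defined, and for every $k$ that it reaches,*
$$(u_k,v_k)\in\Omega,\qquad g_k\le4\varrho,\qquad u_k\in2^{-k}u_0+L,\qquad v_k\in2^{-k}v_0+L^\perp .$$

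*Proof* These relations hold for $k=0$; assume them for $k$. Apply Lemma 3.1 to $\frac14(u_k,v_k)$ to obtain $z'=(u',v')$. From $\langle u'-u_k/4,v'-v_k/4\rangle=0$ we get $\lambda_k(z')\le4\varrho+g_k/4$.

Put $z^*=z'+\frac14(u_k,v_k)\in\mathcal A_k$. The ball of radius $1/4$ about $\frac14(u_k,v_k)$ lies in $K\times K^*$. By Proposition 2.2, the ball of the same radius about $z^*$ lies in $\Omega$. Since $\|u_k\|_{H_k}\le g_k$ and $\|v_k\|_{H_k^{-1}}\le g_k$, on this ball we have
$$\lambda_k\le4\varrho+\tfrac14g_k+\tfrac12g_k+\tfrac12g_k\le8\varrho+\tfrac12g_k .$$
Hence $z^*\in\mathcal A_k\cap\mathcal S_k$. The set $\mathcal S_k$ is convex because $\mathcal T_k$ is. By (2.2), $\|z'\|\le\lambda_k(z')$, and so
$$\|z^*-z^0\|\le\lambda_k(z')+g_k/2\le7\varrho .$$

Step 3 is FISTA for minimizing $\phi=\frac12\operatorname{dist}^2(\cdot,\mathcal S_k)$ over $\mathcal A_k$. The gradient of $\phi$ is 1-Lipschitz, so $\phi(z^J)\le2\|z^0-z^*\|^2/(J+1)^2$ by [23, Theorem 4.4]. Thus
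$$\operatorname{dist}(z^J,\mathcal S_k)\le\frac{14\varrho}{J+1}<\frac14,$$
and $z^J\in\mathcal T_k\cap\mathcal A_k$. Finally, $\langle u_{k+1}-u_k/2,v_{k+1}-v_k/2\rangle=0$ gives $g_{k+1}=\lambda_k(z^J)/2-g_k/4\le4\varrho$. □

**Theorem 3.4** *On an instance with condition number $R$, Algorithm 3.2 stops at a solution after at most $\log_4(\varrho R)+1$ iterations. Consequently, for an absolute constant $c_2$,*
$$N(Q,R)\le c_2\,\rho\log(2\rho R).$$

*Proof* By (2.1), there is $u^*\in L$ with $u_0\preceq u^*\preceq Ru_0$. By (2.2) and Lemma 3.3,
$$\|u_0\|_{H_k}\le\langle u_0,v_k\rangle\le\langle u^*,v_k\rangle=2^{-k}\langle u^*,v_0\rangle\le2^{-k}\varrho R. \tag{3.1}$$
If $4^k>\varrho R$, then $\|2^{-k}u_0\|_{H_k}<1$, so $u_k-2^{-k}u_0\in L\cap\operatorname{int}K$. Each iteration uses at most $12\lceil56\varrho\rceil$ calls. Taking $\varrho=2\rho$ gives the bound. □

Without strict feasibility, the number of calls is still linear in the number of correct digits. Put $Q_\epsilon=q+(1+\epsilon)(Q-q)$ for $\epsilon>0$.

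**Corollary 3.5** *Suppose that $Q$ contains the ball of radius $\delta$ about $q$, and that some $y^*=Ax^*+b\in Q$ has $\|y^*-q\|\le\Delta$. Then a point $x$ with $Ax+b\in Q_\epsilon$ can be found with at most $c_2\rho\log(2\rho R)$ calls, where $R=(1+1/\epsilon)(1+\Delta/\delta)$.*

*Proof* We have $\rho(Q_\epsilon)=\rho(Q)$. Both $(1+\epsilon)y^*-\epsilon q$ and $q+(\delta/\Delta)(q-y^*)$ lie in $Q_\epsilon$. In the order of the cone of $Q_\epsilon$, this says that $(q,1)\preceq(1+1/\epsilon)(y^*,1)$ and $(y^*,1)\preceq(1+\Delta/\delta)(q,1)$. Apply Theorem 3.4. □

**Remark 3.6** Suppose that $C$ also has nonempty interior and no lines. The full SFP is the problem $(x,Ax)\in C\times Q$. By Proposition 2.4(iii), the above bounds hold for it with $\rho(C)+\rho(Q)$ in place of $\rho$, the calls being made with the matrix of $x\mapsto(x,Ax)$.

For use in Sect. 5, we record the classical interior-point bound in the present model.

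**Proposition 3.7** *Under the assumption of Proposition 2.4(i), $N(Q,R)=O(\sqrt\vartheta\log(2\vartheta R))$.*

*Proof* Start from $u_0=(q,1)$ and $v_0=-\nabla F(u_0)$, and put $\gamma=1/(22\sqrt\vartheta)$. Given $(u,v)$, let $H=\nabla^2F(u)$ and $r=v+\nabla F(u)$, and assume $\|r\|_{H^{-1}}\le1/9$. With six calls, find $y\in L$ and $s\in L^\perp$ such that
$$s+Hy=2\gamma Hu-(1-\gamma)r.$$
Put $u^+=(1-\gamma)u+y$ and $v^+=(1-\gamma)v+s$.

Then $\lambda=\|u^+-u\|_H\le1/9+3\gamma\sqrt\vartheta\le1/4$. The new residual is $\nabla F(u^+)-\nabla F(u)-H(u^+-u)$. By self-concordance, its dual local norm at $u^+$ is at most $\lambda^2/(1-\lambda)^2\le1/9$. In particular $v^+\in K^*$. So (3.1) holds with $1-\gamma$ in place of $1/2$, with $\vartheta$ in place of $\varrho$, and with an extra factor $9/8$. We conclude as in Theorem 3.4. □

## 4 Lower bound analysis

We first show that a large value of $\rho$ produces two widely spread families of vectors, one in $K$ and one in $K^*$. We then use them to answer the calls of an arbitrary method.

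For a family indexed by $1,\dots,M$, a bar or the symbol $\mathbb E$ denotes the average over the index. We write $\Gamma(\xi,h)$ for the matrix $(\langle\xi_i,h_j\rangle/M)_{ij}$. Its nuclear norm satisfies
$$\|\Gamma(\xi,h)\|_*\le(\mathbb E\|\xi_i\|^2)^{1/2}(\mathbb E\|h_j\|^2)^{1/2}. \tag{4.1}$$

**Definition 4.1** Vectors $\xi_1,\dots,\xi_M,h_1,\dots,h_M\in\mathbb R^p$ of norm at most one form an *$r$-system* if the following hold.

(B1) $0\le\langle\bar\xi,\bar h\rangle\le2/r$.

(B2) The matrices $\mathbb E\,\xi_i\xi_i^T$ and $\mathbb E\,h_jh_j^T$ have operator norm at most $2/\sqrt r$.

(B3) $\|\Gamma(\xi,h)-Z\|_*>3/4$ for every matrix $Z$ of rank at most four.

**Lemma 4.2** *Let $e=(q,1)$ and suppose that $r=\rho_q>256$. After a linear change of coordinates, with the dual change applied to $K^*$, the cone $K$ contains the unit ball about $e$, and there is an $r$-system with*
$$\xi_i\in K,\qquad h_j\in\operatorname{int}K^*,\qquad \bar\xi\succeq e/(2r).$$
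*Moreover, $\bar h$ annihilates a vector that has the form $(b,1)$ in the original coordinates.*

*Proof* Define
$$\mathsf a(H)=\max\Big\{\sum_i\|\xi_i\|_H:\xi_i\in K,\ \sum_i\xi_i=e\Big\},\qquad \mathsf b(H)=\max\{\|h\|_{H^{-1}}:h\in K^*,\ \langle e,h\rangle=1\}.$$
By Carathéodory's theorem, $p+1$ summands suffice, so both maxima are over compact sets.

As a function of $e\in K$, the value $\mathsf a(H)$ is concave and positively homogeneous. A supergradient $v$ at $e$ satisfies $\langle e,v\rangle=\mathsf a(H)$ and $\|\xi\|_H\le\langle\xi,v\rangle$ on $K$. Any $v$ with the latter property has $\langle e,v\rangle\ge \mathsf a(H)$. Therefore
$$r=\inf_H\mathsf a(H)\mathsf b(H).$$
The product is invariant under scaling of $H$. It is at least a constant times $(\lambda_{\max}(H)/\lambda_{\min}(H))^{1/2}$, since both $\{0\preceq\xi\preceq e\}$ and the base of $K^*$ span $\mathbb R^p$. So the infimum is attained. Choose coordinates in which the minimizer is $I$, with $\mathsf b(I)=1$ and $\mathsf a(I)=r$. Then $K$ contains the unit ball about $e$.

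Let $\mathcal P$ consist of the matrices $r^{-1}\sum_i\xi_i\xi_i^T/\|\xi_i\|$ for the maximizers in $\mathsf a(I)$, zero summands being omitted. Let $\mathcal H$ consist of the matrices $hh^T$ for the maximizers in $\mathsf b(I)$. Both sets are compact. For symmetric $X$, Danskin's theorem shows that the right derivative of $\mathsf a(I+sX)\mathsf b(I+sX)$ at $s=0$ is
$$\frac r2\Big(\max_{Z\in\mathcal P}\langle X,Z\rangle-\min_{Z\in\mathcal H}\langle X,Z\rangle\Big).$$
This is nonnegative for all $X$. Hence the convex hulls of $\mathcal P$ and $\mathcal H$ have a common point $\Sigma$.

We thus have independent, finitely supported random unit vectors $\xi\in K$ and $h\in K^*$ with
$$\mathbb E\,\xi\xi^T=\mathbb E\,hh^T=\Sigma,\qquad \mathbb E\,\xi=e/r,\qquad\langle e,h\rangle=1 .$$
Since $0\le\langle\xi,h\rangle\le1$,
$$\operatorname{tr}\Sigma=1,\qquad \operatorname{tr}\Sigma^2=\mathbb E\langle\xi,h\rangle^2\le\mathbb E\langle\xi,h\rangle=1/r .$$
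So $\|\Sigma\|\le1/\sqrt r$. The matrix of inner products $\langle\xi,h\rangle$, weighted by the square roots of the probabilities, has the same nonzero singular values as $\Sigma$. Those beyond the fourth sum to at least $1-4/\sqrt r>3/4$.

Therefore the weighted forms of (B1)–(B3) hold strictly, and $\mathbb E\xi-e/(2r)\in\operatorname{int}K$. These properties survive small perturbations. Move the values of $h$ into $\operatorname{int}K^*$, make the probabilities rational, and arrange that the first $m$ original coordinates of $\mathbb Eh$ do not all vanish. The last property gives $b$. Repeating vectors makes the weights uniform and leaves the nonzero singular values unchanged. □

The next lemma averages several volumetric spanners. The determinant argument is known; see [22].

**Lemma 4.3** *Let $z_i\in\mathbb R^\ell$ for $i\in U$, and let $g$ be a positive integer with $2\ell g\le|U|$. There is $U_0\subseteq U$ with $|U_0|=2\ell g$ such that each $z_i$ with $i\notin U_0$ can be written as $\sum_{l\in U_0}c_lz_l$, where $\max_l|c_l|\le1/g$ and $\sum_lc_l^2\le1/g$.*

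*Proof* Work in the span of the $z_i$; the case of a zero span is trivial. Choose $U_1$ of size $2\ell$ maximizing the determinant of $Z=\sum_{l\in U_1}z_lz_l^T$. Fix $i\notin U_1$, and put $\tau_l=z_l^T(Z+z_iz_i^T)^{-1}z_l$ for $l\in U_1\cup\{i\}$.

Deleting $l$ multiplies $\det(Z+z_iz_i^T)$ by $1-\tau_l$. So $\tau_i$ is the smallest of $2\ell+1$ numbers whose sum is at most $\ell$, and $\tau_i<1/2$. The coefficients $c_l=z_l^TZ^{-1}z_i$, $l\in U_1$, represent $z_i$, and $\sum_lc_l^2=\tau_i/(1-\tau_i)\le1$.

Remove $U_1$ and repeat, obtaining disjoint sets $U_1,\dots,U_g$. Let $U_0$ be their union and average the $g$ representations. □

A *query* to a subspace $L\subseteq\mathbb R^p$ is a pair $(H,w)$ with $H$ positive definite. Its *answer* is the unique pair $y\in L$, $s\in L^\perp$ with $s+Hy=w$. This notion is invariant under linear changes of coordinates.

Let $Y\perp S$ be subspaces containing the vectors $y$ and $s$, respectively, of the earlier answers. We call $(y,s)$ *admissible* if
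$$s+Hy=w\qquad\text{and}\qquad Y+\mathbb Ry\ \perp\ S+\mathbb Rs.$$
A sequence of admissible answers is correct for every $L$ with $Y\subseteq L\subseteq S^\perp$, where $Y,S$ are the final subspaces.

**Lemma 4.4** *Let $\dim Y+\dim S\le p-3$ and fix a query $(H,w)$. There are a Euclidean space $E$ and linear maps $(\alpha,\varphi):S^\perp\to\mathbb R\times E$ and $(\beta,\chi):Y^\perp\to\mathbb R\times E$ with the following properties for $u\in S^\perp$ and $v\in Y^\perp$.*

(i) *$\langle u,v\rangle=\alpha(u)\beta(v)+\langle\varphi(u),\chi(v)\rangle$.*

(ii) *If $0\le2\langle u,v\rangle\le\|\varphi(u)\|\|\chi(v)\|+\langle\varphi(u),\chi(v)\rangle$, then some admissible answer has $s\perp u$ and $y\perp v$.*

*Proof* Apply $H^{1/2}$ to $Y,y,u$ and $H^{-1/2}$ to $S,s,v,w$. This reduces the lemma to $H=I$.

Let $F=(Y+S)^\perp$, and denote orthogonal components by subscripts. Choose a unit vector $\nu\in F$ with $w_F=\|w_F\|\nu$, and put $E=F\cap\nu^\perp$. Write $u_F=\alpha\nu+\varphi$ and $v_F=\beta\nu+\chi$ with $\varphi,\chi\in E$. Since $\langle u,v\rangle=\langle u_F,v_F\rangle$, (i) holds.

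For every unit vector $\eta\in E$ and every angle $\theta$, the pair
$$y=w_Y+\|w_F\|\cos\theta\,(\nu\cos\theta+\eta\sin\theta),\qquad s=w_S+\|w_F\|\sin\theta\,(\nu\sin\theta-\eta\cos\theta)$$
is admissible. If $\alpha=0$, take $\theta=\pi/2$.

Suppose that $\alpha\ne0$. Since $\dim E\ge2$, the values of $-\langle\eta,\varphi\rangle\langle\eta,\chi\rangle$ on the unit sphere fill the interval with endpoints $\frac12(-\langle\varphi,\chi\rangle\pm\|\varphi\|\|\chi\|)$. By the hypothesis of (ii), this interval contains $\alpha\beta=\langle u,v\rangle-\langle\varphi,\chi\rangle$. Choose $\eta$ giving this value, and $\theta$ with $\tan\theta=\langle\eta,\varphi\rangle/\alpha$. Then $\langle s,u\rangle=\langle y,v\rangle=0$. □

**Lemma 4.5** *Let $\|\varphi_2\|\le\|\varphi_1\|$ and $\|\chi_2\|\le\|\chi_1\|$. If $\|\varphi_i\|\|\chi_j\|+\langle\varphi_i,\chi_j\rangle\le2G$ for $i,j\in\{1,2\}$, then*
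$$\operatorname{dist}(\varphi_2,\mathbb R\varphi_1)\cdot\operatorname{dist}(\chi_2,\mathbb R\chi_1)\le16G .$$

*Proof* We may assume that all four vectors are nonzero. Denote normalization by a hat. The hypothesis says that $\|\hat\varphi_i+\hat\chi_j\|^2\le4G/(\|\varphi_i\|\|\chi_j\|)$. Hence
$$\operatorname{dist}(\varphi_2,\mathbb R\varphi_1)\le\|\varphi_2\|\big(\|\hat\varphi_2+\hat\chi_1\|+\|\hat\varphi_1+\hat\chi_1\|\big)\le4\sqrt{G\|\varphi_1\|/\|\chi_1\|}.$$
Multiply this by the symmetric estimate for $\chi_2$. □

We can now construct the resisting oracle. It maintains a point $u$ that will become a solution, and a functional $v$ that certifies that no solution has been found.

**Lemma 4.6** *Let an $r$-system and a vector $y_0\perp\bar h$ be given, and put $T=\lfloor\sqrt r/12800\rfloor-5$. Starting from $Y=\mathbb Ry_0$ and $S=\{0\}$, any adaptive sequence of at most $T$ queries can be answered admissibly so that, at the end, there are $u\perp S$ and $v\perp Y$ with*
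$$u=\mathbb E\,a_i\xi_i,\qquad v=\mathbb E\,a'_jh_j,\qquad a_i,a_j'\ge\tfrac12,$$
$$\|u\|^2\le\|\bar\xi\|^2+\frac1{25\sqrt r},\qquad \|v\|^2\le\|\bar h\|^2+\frac1{25\sqrt r}.$$

*Proof* Assume $T\ge1$. Put $\ell=T+5$, $t=16/\sqrt r$ and $G=\langle\bar\xi,\bar h\rangle$, so that $\ell t\le1/800$. By repeating vectors, we may assume that $200\ell$ divides $M$. By (B2), the singular values of $\Gamma(\xi,h)$ are at most $2/\sqrt r$. So (B3) gives $p\ge4+3\sqrt r/8$, and the dimension condition of Lemma 4.4 will always hold.

After $k$ queries we have $\dim Y\le k+1$ and $\dim S\le k$. We maintain $u\perp S$, $v\perp Y$ and $\langle u,v\rangle=G$. We also maintain numbers $a_i,f_i$ with
$$u=\mathbb E\,a_i\xi_i,\quad a_i\ge1-f_i,\quad|f_i|\le\tfrac12,\quad\mathbb Ef_i^2\le kt,\quad\|u\|^2\le\|\bar\xi\|^2+2kt^2, \tag{4.2}$$
and the corresponding relations for $v$. Initially $u=\bar\xi$, $v=\bar h$ and $f=0$. For $k\le T$, these relations imply the conclusion. Suppose that they hold for some $k<T$, and let the next query be given.

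*Step 1: possible moves.* Let $W\ni u$ be a subspace of dimension less than $\ell$. The set $U=\{i:|f_i|\le1/4\}$ misses at most $16ktM\le M/50$ indices. Apply Lemma 4.3 to the vectors $(P_W\xi_i,f_i)$, $i\in U$, with $g=M/(200\ell)$. The set $\mathcal I=U\setminus U_0$ then misses at most $3M/100$ indices.

For $i\in\mathcal I$, take the coefficients $c_l$ of that lemma and put
$$d_i=\xi_i-\sum_{l\in U_0}c_l\xi_l .$$
Put $d_i=0$ for $i\notin\mathcal I$. Then $d_i\perp W$. For $i\in\mathcal I$, (B2) gives $\|\xi_i-d_i\|^2\le2M/(g\sqrt r)\le1/32$. Hence
$$\|d_i\|^2\le2,\qquad \mathbb E\|\xi_i-d_i\|^2\le\tfrac3{100}+\tfrac1{32}\le\tfrac1{16}. \tag{4.3}$$

For each $i\in\mathcal I$, the point $u+td_i$ satisfies (4.2) with $k+1$ in place of $k$. To see this, increase $a_i$ by $tM$, and for $l\in U_0$ subtract $tMc_l$ from $a_l$ and add it to $f_l$. Since $tM|c_l|\le200\ell t\le1/4$, we still have $|f_l|\le1/2$. Since $\sum_lc_lf_l=f_i$, the mean of $f^2$ increases by
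$$2tf_i+t^2M\sum_lc_l^2\le\frac t2+\frac t4\le t.$$
The bound on the norm follows from $d_i\perp u$. The same construction applies to $v$ and the vectors $h_j$.

*Step 2: four candidates.* Take the maps of Lemma 4.4. Apply Step 1 with $W=S+\operatorname{span}\{u,v\}$. For $i\in\mathcal I$, put $u_i=u+td_i\in S^\perp$ and $\varphi_i=\varphi(u_i)$. Choose $i_1$ maximizing $\|\varphi_i\|$, and then $i_2$ maximizing $\operatorname{dist}(\varphi_i,\mathbb R\varphi_{i_1})$.

Next apply Step 1 to $v$ with $W=Y+\operatorname{span}\{u,v,d_{i_1},d_{i_2}\}$, whose dimension is at most $k+5<\ell$. This gives a set $\mathcal J$ and vectors $d_j'$. Put $v_j=v+td'_j\in Y^\perp$ and $\chi_j=\chi(v_j)$, and choose $j_1,j_2$ in the same way. By construction,
$$\langle u_i,v_j\rangle=G+t^2\langle d_i,d'_j\rangle\qquad(i\in\mathcal I,\ j\in\mathcal J), \tag{4.4}$$
and this equals $G$ when $i\in\{i_1,i_2\}$.

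If one of the four pairs $(u_i,v_j)$ with $i\in\{i_1,i_2\}$ and $j\in\{j_1,j_2\}$ satisfies the condition of Lemma 4.4(ii), we give the corresponding answer and replace $(u,v)$ by this pair. That completes the induction step.

*Step 3: one candidate succeeds.* Suppose that all four fail. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\varphi_{i_1},\chi_{j_1}\}$. By Lemma 4.5 and the choice of $i_2,j_2$,
$$\max_i\|\varphi_i-\Pi\varphi_i\|\cdot\max_j\|\chi_j-\Pi\chi_j\|\le16G .$$
By (4.4) and Lemma 4.4(i), on $\mathcal I\times\mathcal J$ we have
$$t^2\langle d_i,d'_j\rangle=\big[\alpha(u_i)\beta(v_j)-G+\langle\Pi\varphi_i,\Pi\chi_j\rangle\big]+\langle\varphi_i-\Pi\varphi_i,\ \chi_j-\Pi\chi_j\rangle .$$
The bracket defines a matrix of rank at most four. Extend both terms by zero outside $\mathcal I\times\mathcal J$. By (4.1) and (B1), $\Gamma(d,d')$ is within nuclear distance $16G/t^2\le1/8$ of such a matrix. By (4.1) and (4.3),
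$$\|\Gamma(\xi,h)-\Gamma(d,d')\|_*\le\tfrac14+\tfrac54\cdot\tfrac14=\tfrac9{16}.$$
Since $\frac18+\frac9{16}<\frac34$, this contradicts (B3). □

**Theorem 4.7** *For every $R\ge8\rho$,*
$$N(Q,R)\ge\frac{\sqrt\rho}{25600}-3 .$$
*This remains true if $n=m$ and $A$ is required to be an orthogonal projector.*

*Proof* Fix $q$, put $r=\rho_q$, and let $T$ be as in Lemma 4.6. It suffices to show that a method with at most $k$ calls fails when $2k+1\le T$. Indeed, this gives $N(Q,R)\ge T/2\ge\sqrt r/25600-3$, and we then take the supremum over $q$. We may assume $T\ge1$. Take the $r$-system and the vector $y_0=(b,1)$ of Lemma 4.2.

In the original coordinates, every subspace $L\ni y_0$ has the form $\{(y+\tau b,\tau):y\in L_0,\ \tau\in\mathbb R\}$. Let $A$ be the orthogonal projector onto $L_0\subseteq\mathbb R^m$. For positive definite $H$, let $y(H,w)$ be the point $y\in L_0$ with $w-Hy\perp L_0$. In the coordinates $(y,\tau)$ we have $L=L_0\times\mathbb R$, so the single query $(H\oplus1,(w,0))$ gives $y(H,w)$. Moreover, $Aw=A^Tw=y(I,w)$, and
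$$(A^THA+\mu I)^\dagger w=\begin{cases}y(H+\mu I,w)+\mu^{-1}(w-y(I,w)),&\mu>0,\\ y(H,w),&\mu=0.\end{cases}$$
So each call is determined by at most two queries.

Run the method, answering these queries by Lemma 4.6. When it outputs $\hat x$, make one more query to obtain $A\hat x$. Then fix
$$L=Y+\mathbb Ru .$$
Since $Y\subseteq L\subseteq S^\perp$, all the answers were correct for the resulting matrix $A$.

In the coordinates of Lemma 4.2, we have $u\succeq\bar\xi/2\succeq e/(4r)$. Also $\|u\|\le2$, so $u\preceq2e$. Thus $e\preceq4ru\preceq8re$, and the instance has condition number $8r\le R$.

On the other hand, $v$ lies in $\operatorname{int}K^*$ and annihilates $Y$, so $Y\cap K=\{0\}$. Since $(A\hat x+b,1)\in Y$, we conclude that $A\hat x+b\notin Q$. □

**Remark 4.8** The bound does not come from demanding an exact solution. Under (2.1), $y^*$ lies in $q+(1-1/R)(Q-q)$. A method that reaches accuracy $\epsilon=1/R$ in the sense of Corollary 3.5, applied to this homothetic copy, returns a point of $Q$. So the same bound holds for such approximate solutions whenever $\epsilon\le1/(8\rho)$.

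## 5 Examples

**Example 1** (Polyhedra) Let $Q\subset\mathbb R^m$ be any polyhedron with nonempty interior and no lines. Take a chain of faces $\{0\}=F_0\subsetneq\dots\subsetneq F_{m+1}=K$, points $\xi_j\in F_j\setminus F_{j-1}$, and functionals $h_j\in K^*$ exposing $F_{j-1}$. Propositions 2.3 and 2.4(ii) give $\rho=m+1$.

The canonical barrier [7] has $\vartheta\le m+1$. Hence, for $R\ge8(m+1)$,
$$\frac{\sqrt{m+1}}{25600}-3\le N(Q,R)=O\big(\sqrt m\log(2mR)\big).$$
So the exponent $1/2$ in (1.2) cannot be increased. Likewise, for the cone of positive semidefinite $k\times k$ matrices, the diagonal matrix units and the log-determinant barrier give $\rho=\vartheta=k+1$.

**Example 2** (Norm balls) Let $Q$ be the unit ball of a normed space at Banach–Mazur distance $d$ from Euclidean space. The dual space is at the same distance, so Proposition 2.3(ii) with $q=0$ gives $\rho\ge d/2$. For $\ell_s^m$ we have $d=m^{|1/2-1/s|}$. Thus, among these balls with fixed $s$, only the Euclidean ones admit a bound $N(Q,R)=O(\log 2R)$ independent of $m$.

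**Example 3** (An epigraph) Let $D=\sqrt M$, and let $Q\subset\mathbb R^{M+1}$ be the epigraph of
$$f(y)=\frac1{2D}\|y_+\|^2+\frac D2\|y_-\|^2,\qquad y\in\mathbb R^M,$$
where $y_\pm$ are the positive and negative parts of $y$. We claim that
$$\rho\le D+1,\qquad N(Q,5D)\ge\frac D{40000}-3 . \tag{5.1}$$
So the exponent $1$ in (1.2) cannot be decreased, even at the cost of a higher power of the logarithm.

The function $f$ is $D^{-1}$-strongly convex and has a $D$-Lipschitz gradient. Given $q\in\operatorname{int}Q$, translate, subtract a tangent plane and rescale. This takes $q$ to $(0,1)$, and $Q$ to a set between the epigraphs of $a\|y\|^2/2$ for $a=D$ and $a=1/D$. Their cones are
$$\big\{(y,t,\tau):\ \big(2a\|y\|^2+(t-\tau)^2\big)^{1/2}\le t+\tau\big\}.$$
Proposition 2.3(i) now gives $\rho\le D+1$.

For the second inequality we may assume $D\ge10^5$. Here $K=\{(y,t,\tau):t,\tau\ge0,\ t\tau\ge f(y)\}$. We have $K\subseteq K^*$, because
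$$-\langle y,y'\rangle\le2\sqrt{f(y)f(y')}\le tt'+\tau\tau'$$
for two points of $K$. With $e_i$ the coordinate vectors, put
$$\xi_i=h_i=(1+2/M)^{-1/2}(e_i,1/D,1/D).$$
The matrix $\Gamma(\xi,h)$ has the eigenvalue $3/(M+2)$ once and the eigenvalue $1/(M+2)$ with multiplicity $M-1$. Also $\|\bar\xi\|^2=3/(M+2)$. So these vectors form an $r$-system with $r=M/2$.

Apply Lemma 4.6 with $y_0=(0,-1,1)$. Each of the resulting vectors $u,v$ has the form $(y,t,t)$ with
$$y\ge0,\qquad t\ge\frac1{\sqrt5\,D},\qquad\|y\|^2+2t^2\le\frac1{10D}.$$
Hence $f(y)\le t^2/4$ and $f(-y)\le1/20\le(1-t)^2$. With $e=(0,1,1)$, this gives $\frac t2e\preceq(y,t,t)\preceq e$. Thus $v\in\operatorname{int}K^*$, and $u$ gives condition number $2/t\le5D$. The argument of Theorem 4.7 now proves (5.1).

## 6 Concluding remarks

For every closed convex set with nonempty interior and no lines, Theorems 3.4 and 4.7 place the deterministic Newton complexity between $\sqrt\rho$ and $\rho\log(2\rho R)$, up to constants, once $R\ge8\rho$. In particular, no rule for choosing $V_k$ and $\mu_k$ in (1.1) gives a dimension-free linear rate on a family of sets with unbounded $\rho$.

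The results concern the number of calls in exact arithmetic, with each right-hand side counted separately. Algorithm 3.2 also projects onto convex sets built from $\Omega$, and we have not bounded the cost of doing so. The lower bound does not cover randomized methods or methods that read the entries of $A$, and it does not show that the factor $\log R$ is necessary. Finally, we do not know whether the best barrier parameter can be bounded by a function of $\rho$ alone.

## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
3. Qu, B., Wang, C., Xiu, N.: Analysis on Newton projection method for the split feasibility problem. Comput. Optim. Appl. **67**, 175–199 (2017)
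4. Lee, C.-P., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
5. Ding, C., Feng, F., Li, X.: Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551 (2026)
6. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
7. Hildebrand, R.: Canonical barriers on convex cones. Math. Oper. Res. **39**, 841–850 (2014)
8. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proceedings of STOC (2011)
9. Bubeck, S., Cohen, M.B., Lee, Y.T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In: Proceedings of STOC (2018)
10. Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Iterative refinement for $\ell_p$-norm regression. In: Proceedings of SODA (2019)
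11. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
12. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proceedings of STOC (2022)
13. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
14. Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
15. Diakonikolas, J., Kornowski, G.: Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805 (2026)
16. Jang, U., Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026)
17. Nesterov, Y., Todd, M.J.: Self-scaled barriers and interior-point methods for convex programming. Math. Oper. Res. **22**, 1–42 (1997)
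18. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
19. Chubanov, S.: A polynomial projection algorithm for linear feasibility problems. Math. Program. **153**, 687–713 (2015)
20. Peña, J., Soheili, N.: Solving conic systems via projection and rescaling. Math. Program. **166**, 87–111 (2017)
21. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
22. Bhaskara, A., Mahabadi, S., Vakilian, A.: Tight bounds for volumetric spanners and applications. In: Advances in Neural Information Processing Systems 36 (2023)
23. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
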